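# On the Impossibility of Optimal Sparse Learning with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector with $p$ coordinates, of which $s$ are nonzero, can be learned by convex optimization from about $s\log p$ examples. The Bayesian counterpart of a convex penalty is a log-concave prior, which is attractive because of the general guarantees available for log-concave sampling. Particular priors of this kind, such as that of the Bayesian lasso, are known to give suboptimal posteriors. We ask whether any log-concave prior can do better, and show that none can. Under one mild condition on the model, every log-concave prior needs order $\sqrt{sp}$ examples before its posterior approaches every sparse truth. For normal means, the smallest achievable worst-case risk is asymptotically $2\sqrt{2sp}$ for a posterior draw and $3s^{2/3}p^{1/3}$ for the posterior mean. The Bayesian lasso attains both constants. Finally, we determine how the rate improves when $M$ log-concave priors are mixed. On a logarithmic scale, the optimal rate requires as many components as there are supports.

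## 1 Introduction

In many learning problems only a few of the available features are relevant. For point estimation, such sparsity can be exploited without giving up convexity. The lasso (Tibshirani 1996) attains a squared error of order $(s\log p)/n$ from $n$ examples with a well-conditioned design (Bickel, Ritov, and Tsybakov 2009).

Bayesian methods return a distribution rather than a point, and there the role of convexity is played by log-concavity. A log-concave prior and a log-concave likelihood yield a log-concave posterior, for which general-purpose polynomial-time samplers exist (Lovász and Vempala 2007). However, the priors known to make the posterior concentrate at the optimal sparse rate are not log-concave. They include spike-and-slab priors (Castillo and van der Vaart 2012) and the horseshoe (van der Pas, Kleijn, and van der Vaart 2014).

Negative results are known for specific families. Castillo, Schmidt-Hieber, and van der Vaart (2015, Theorem 7) showed that the posterior under a Laplace prior is too spread out when its mode is tuned optimally. Bhattacharya et al. (2016) proved suboptimality for several Gaussian scale mixtures, including hierarchical forms of the Bayesian lasso. Van der Pas, Salomond, and Schmidt-Hieber (2016) asked which features of a prior lead to the optimal rate, and gave sufficient conditions. The negative results rely on product or scale-mixture structure. They leave open whether some other log-concave prior, perhaps with strongly dependent coordinates, could succeed.

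In this paper we settle this question. We show that the factor $s\log(p/s)$ in the optimal rate must be replaced by $\sqrt{sp}$ for every log-concave prior, even one that depends on $n$, $p$ and $s$. With a single relevant feature, this is an exponential loss in sample size. For normal means we identify the best log-concave risk down to its leading constant. We then show that hyperpriors on global tuning parameters do not help, and we determine how many log-concave components a successful mixture must have.

## 2 Problem Setting

The data $\mathcal D$, typically $n$ examples, have a positive density $f_\theta(\mathcal D)$ that is jointly measurable in $\mathcal D$ and $\theta\in\mathbb R^p$. We write $\mathbb E_\theta$ for the corresponding expectation. The true parameter $\theta^*$ lies in the set $\Theta_s$ of vectors with at most $s$ nonzero coordinates, where $1\le s\le p/2$.

We write $|\cdot|$ for the Euclidean norm and $B(v,r)$ for the closed ball of radius $r$ around $v$. For $I\subseteq[p]=\{1,\dots,p\}$, we let $x_I$ be the restriction of $x$ to $I$, and $\mathbf 1_I$ the indicator vector of $I$.

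A prior is a probability measure $\Pi$ on $\mathbb R^p$ that does not depend on the data. Its posterior at inverse temperature $\beta>0$ is
$$\Pi_\beta(d\theta\mid\mathcal D)\propto f_\theta(\mathcal D)^\beta\,\Pi(d\theta).$$
The choice $\beta=1$ is Bayes' rule.

The prior is *log-concave* if
$$\Pi\big((1-\alpha)A+\alpha A'\big)\ge\Pi(A)^{1-\alpha}\,\Pi(A')^{\alpha}\tag{1}$$
for all nonempty compact sets $A,A'$ and all $\alpha\in(0,1)$. Equivalently, it has a density $e^{-V}$ on the affine hull of its support, with $V$ convex and allowed to equal $+\infty$ (Borell 1975). Conditioning on a ball of positive mass therefore preserves log-concavity. We do not assume that the prior is symmetric, smooth or of product form.

## 3 Axiomatization of the Model

We use the model only through two conditions. Fix constants $R,\kappa,\kappa'>0$.

**Axiom 1 (Nearby parameters give similar data).** For all $\theta,\theta'\in B(0,2R)$,
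$$\mathbb E_\theta\big[f_\theta/f_{\theta'}\big]\le\exp\big(\kappa n|\theta-\theta'|^2\big).$$

Informally, each example carries a bounded amount of information about any one direction. Our general lower bounds need only this axiom.

**Axiom 2 (Distant parameters give different data).** For all $\theta,\theta'\in B(0,2R)$,
$$\mathbb E_\theta\big[\sqrt{f_{\theta'}/f_\theta}\big]\le\exp\big(-\kappa' n|\theta-\theta'|^2\big).$$

This is a quantitative form of identifiability, and we use it only for an upper bound. Section 5 verifies both axioms for standard models, with constants that do not depend on $p$.

## 4 Impossibility of Log-Concavity

Our first result says that every log-concave prior neglects some sparse vector, and that the posterior inherits this neglect.

**Theorem 1.** *Let $\Pi$ be log-concave and let $r>0$. There is a set $S$ of size $s$ such that $\theta^*=r\mathbf 1_S/\sqrt s$ satisfies*
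$$\Pi\big(B(\theta^*,r/5)\big)\le e^{-\sqrt{sp}/1200}\;\Pi\big(B(0,2r)\big).\tag{2}$$
*Moreover, there is a universal constant $c>0$ with the following property. If Axiom 1 holds, $\beta\in(0,1]$, and $r^2\le\min\{R^2,\;c\sqrt{sp}/(\kappa n)\}$, then*
$$\mathbb E_{\theta^*}\,\Pi_\beta\big(B(\theta^*,r/5)\mid\mathcal D\big)\le e^{-c\sqrt{sp}}.$$

Thus a posterior draw has worst-case squared error at least of order $\min\{1,\sqrt{sp}/n\}$. In particular, it remains at constant distance from the truth until $n$ is of order $\sqrt{sp}$. Theorem 5 below attains this rate with a log-concave prior and $\beta=1/2$.

For normal means we can say more. Let $Y=\theta^*+Z$ with $Z\sim N(0,I_p)$, and let $m(Y)$ be the mean of $\Pi_\beta(\cdot\mid Y)$. Define
$$\mathcal R_{\rm draw}(\Pi)=\sup_{\theta^*\in\Theta_s}\mathbb E_{\theta^*}\!\int|x-\theta^*|^2\,\Pi_\beta(dx\mid Y),\qquad \mathcal R_{\rm mean}(\Pi)=\sup_{\theta^*\in\Theta_s}\mathbb E_{\theta^*}|m(Y)-\theta^*|^2.$$

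**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. Let $p/s\to\infty$ and $1\le\beta\le(p/s)^{1/2-\epsilon}$. With the infima taken over all log-concave priors,*
$$\inf_\Pi\mathcal R_{\rm draw}(\Pi)=\big(2\sqrt2+o(1)\big)\frac{\sqrt{sp}}{\beta},\qquad \inf_\Pi\mathcal R_{\rm mean}(\Pi)=\big(3+o(1)\big)\frac{s^{2/3}p^{1/3}}{\beta^{2/3}}.$$
*Each value is attained asymptotically by a prior with i.i.d. Laplace coordinates.*

The minimax risk in this problem has order $s\log(p/s)$. It is attained by soft thresholding (Donoho et al. 1992), which is the posterior mode under a Laplace prior. Under Bayes' rule, the best log-concave priors therefore give three different rates:

| Summary of the posterior | Order of the best risk |
|---|---|
| Mode | $s\log(p/s)$ |
| Mean | $s\,(p/s)^{1/3}$ |
| Random draw | $s\,(p/s)^{1/2}$ |

## 5 Some Examples of Existing Models and Priors

We first check the axioms. Throughout, $\Delta=\theta-\theta'$.

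**Example 1 (Normal means).**

*Model:* The data are $n$ independent draws from $N(\theta,I_p)$.

*Properties:* The expectations in the two axioms equal $e^{n|\Delta|^2}$ and $e^{-n|\Delta|^2/8}$. Both axioms hold for every $R$.

**Example 2 (Linear regression).**

*Model:* The examples are independent, with $x\sim N(0,I_p)$ and $y\mid x\sim N(\langle x,\theta\rangle,1)$.

*Properties:* Put $u=\langle x,\Delta\rangle$. For one example, the two expectations given $x$ are $e^{u^2}$ and $e^{-u^2/8}$. For $|\Delta|\le1/2$ their averages are
$$(1-2|\Delta|^2)^{-1/2}\le e^{2|\Delta|^2}\qquad\text{and}\qquad(1+|\Delta|^2/4)^{-1/2}\le e^{-|\Delta|^2/10}.$$
Both axioms hold with $R=1/8$, however large $p$ is relative to $n$. Here $|\theta-\theta^*|^2$ is also the excess prediction risk of $\theta$.

**Example 3 (Logistic regression).**

*Model:* The features are as above, and $y\in\{0,1\}$ has log-odds $\langle x,\theta\rangle$.

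*Properties:* Take $R=1/8$. Put $a=\langle x,\theta\rangle$, $a'=\langle x,\theta'\rangle$, $u=a-a'$ and $\psi(t)=\log(1+e^t)$. Given $x$, the two expectations are
$$e^{\psi(a+u)-2\psi(a)+\psi(a-u)}\qquad\text{and}\qquad e^{\psi((a+a')/2)-\psi(a)/2-\psi(a')/2}.$$
The first is at most $e^{u^2/4}$, which gives Axiom 1. The second is always at most $1$. On the event $E=\{|a|,|a'|\le2\}$ it is at most $1-c_0u^2$ for a universal $c_0>0$. Chebyshev's inequality gives $\mathbb P(E^c)\le1/32$, so Cauchy–Schwarz gives $\mathbb E[u^2\mathbf 1_E]\ge|\Delta|^2/2$. Axiom 2 follows.

Many priors in use are not themselves log-concave, because they place a hyperprior on a tuning parameter. The next result covers them.

**Proposition 3.** *Theorem 1 also holds for every mixture, finite or not, of log-concave priors that are each invariant under permutations of the coordinates.*

**Example 4 (Global shrinkage).**

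*Prior:* Draw $(\lambda_1,\lambda_2)$ from any hyperprior. Then draw $\theta$ with density proportional to $\exp(-\lambda_1\|\theta\|_1-\lambda_2|\theta|^2)$. This includes hierarchical ridge priors, the elastic net, and the Bayesian lasso (Park and Casella 2008) with known noise level.

*Properties:* Proposition 3 applies, whatever the hyperprior.

**Example 5 (Heavy tails with convex level sets).**

*Prior:* Take any permutation-invariant density whose superlevel sets are convex. One instance is a density proportional to $(1+\lambda\|\theta\|_1)^{-p-1}$.

*Properties:* Such a density is a mixture of the uniform distributions on its superlevel sets. Proposition 3 applies, however heavy the tails are.

## 6 If Mixtures Are Allowed

A spike-and-slab prior with sparsity $s$ and Laplace slabs is a mixture of $\binom ps$ log-concave priors, which are not permutation-invariant. We now ask whether far fewer components could suffice.

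**Theorem 4.** *For every $\eta\in(0,1]$ there are constants $c,K>0$, depending only on $\eta$, such that the following holds. Assume Axiom 1, let $\beta\in(0,1]$, and let $\Pi^1,\dots,\Pi^M$ be log-concave. Suppose that*
$$t_M:=\sqrt{sp}\;M^{-(1+\eta)/(2s)}\ \ge\ Ks\log(ep/s),$$
*and put $r^2=\min\{R^2,\;ct_M/(\kappa n)\}$. Then some $\theta^*\in\Theta_s$ with $|\theta^*|=r$ satisfies*
$$\mathbb E_{\theta^*}\max_{h\le M}\Pi^h_\beta\big(B(\theta^*,cr)\mid\mathcal D\big)\le e^{-ct_M}.$$

The posterior of a mixture is a weighted average of the component posteriors, so the bound applies to it. Since the maximum is inside the expectation, the bound also applies when a component is selected from the data by an arbitrary rule. The condition on $t_M$ only excludes the range in which $t_M$ is already at most of order $s\log(ep/s)$.

The dependence on $M$ is optimal apart from $\eta$.

**Theorem 5.** *Assume Axioms 1 and 2. Let $1\le M\le\binom ps$, and put*
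$$u_M=\sqrt{sp}\;M^{-1/(2s)}+\log M.$$
*There is a mixture $\Pi$ of at most $M$ log-concave priors such that every $\theta^*\in\Theta_s\cap B(0,R)$ satisfies*
$$\mathbb E_{\theta^*}\,\Pi_{1/2}\big(|\theta-\theta^*|^2>Ku_M/n\ \big|\ \mathcal D\big)\le e^{-u_M},$$
*where $K$ depends only on $\kappa$ and $\kappa'$.*

To read the two theorems together, let $M=\lfloor(p/s)^{\gamma s}\rfloor$ for a fixed $\gamma\in[0,1)$, and let $p/s\to\infty$. The best squared radius of concentration, over all such mixtures and all $\beta\le1$, is
$$\frac sn\Big(\frac ps\Big)^{(1-\gamma)/2+o(1)},$$
capped at the order of $R^2$. For $n$ large enough that the cap is inactive, reaching the optimal sparse rate therefore requires $\log M\ge(1-o(1))\log\binom ps$.

## 7 Discussion

Our results have several limits. The lower bounds concern priors fixed in advance, or selected from a list fixed in advance. A prior centered at the data, as in Martin and Walker (2014), is outside their scope. The bound for the posterior mean is proved only for normal means. The matching upper bound for general models uses $\beta=1/2$, and we prove a matching bound for $\beta=1$ only for normal means with $M=1$. We have not optimized the constants in Theorem 1.

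The results also do not say that sparse Bayesian inference is computationally hard. Some posteriors that are not log-concave can be sampled efficiently under conditions on the design (Yang, Wainwright, and Jordan 2016). Another option is to keep log-concavity and leave Bayes' rule. Dalalyan, Grappin, and Paris (2018) showed that exponential weights with a Laplace prior inherit the guarantees of the lasso at a low enough temperature. Theorem 2 shows that such cooling is unavoidable: for normal means, no log-concave prior gives a rate-optimal mean or draw with $1\le\beta\le(p/s)^{1/2-\epsilon}$.

Finally, inequality (2) involves only the prior, so it also limits PAC-Bayesian bounds. Any distribution that puts half of its mass on $B(\theta^*,r/5)$ has Kullback–Leibler divergence at least $\sqrt{sp}/2400-\log2$ from $\Pi$, however that distribution is computed.

## Appendix: Proofs

We begin with two lemmas. The first is a packing argument in the style of Borell's lemma (Borell 1974) and of volumetric covering estimates.

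**Lemma 6.** *Let $\mu$ be a log-concave probability measure, let $I\subseteq[p]$, and let $\sigma,\delta>0$. Suppose that $\int|x_I|^2d\mu\le\sigma^2$. If $N\ge2$ points $v_1,\dots,v_N$ satisfy $|(v_i-v_j)_I|\ge3\delta$ for $i\ne j$, then*
$$\min_i\mu\big(B(v_i,\delta)\big)\le N^{-\delta/(10\sigma)}.$$

*Proof.* Let $\omega$ be the minimum and put $\alpha=5\sigma/\delta$. The claim is that $\omega\le N^{-1/(2\alpha)}$. The balls are disjoint, so $\omega\le1/N$. This settles the case $\alpha\ge1$.

Suppose $\alpha<1$. By Markov's inequality, $C=\{x:|x_I|\le2\sigma\}$ has measure at least $3/4$. Consider the closed sets
$$C_i=(1-\alpha)C+\alpha B(v_i,\delta).$$
Every $x\in C_i$ satisfies $|x_I-\alpha(v_i)_I|\le2\sigma+\alpha\delta=7\sigma$. The points $\alpha(v_i)_I$ are at least $3\alpha\delta=15\sigma$ apart, so the sets $C_i$ are disjoint. Applying (1) to compact sets increasing to $C$ gives
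$$1\ge\sum_i\mu(C_i)\ge\tfrac34N\omega^\alpha.$$
Finally, $4/(3N)\le N^{-1/2}$ for $N\ge2$. ∎

The second lemma passes from the prior to the posterior. It is a version of a standard argument. See Castillo (2008) for its use in lower bounds, and Zhang (2006) for its use with $\beta<1$.

**Lemma 7.** *Assume Axiom 1. Let $\beta\in(0,1]$, $\theta^*\in B(0,2R)$ and $L_\theta=f_\theta/f_{\theta^*}$. Let $A\subseteq B(0,2R)\cap B(\theta^*,d)$ have positive prior mass. Then every measurable set $F$ satisfies*
$$\mathbb E_{\theta^*}\Pi_\beta(F\mid\mathcal D)\le\left(\frac{e^{\kappa nd^2}}{\Pi(A)}\int_F\mathbb E_{\theta^*}[L_\theta^\beta]\,\Pi(d\theta)\right)^{1/2}\le\left(e^{\kappa nd^2}\,\frac{\Pi(F)}{\Pi(A)}\right)^{1/2}.$$

*Proof.* A probability is at most its square root, so
$$\Pi_\beta(F\mid\mathcal D)\le\Big(\int_FL_\theta^\beta\,d\Pi\Big)^{1/2}\Big(\int_AL_\theta^\beta\,d\Pi\Big)^{-1/2}.$$
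Jensen's inequality gives
$$\Big(\int_AL_\theta^\beta\,d\Pi\Big)^{-1}\le\Pi(A)^{-2}\int_AL_\theta^{-\beta}\,d\Pi.$$
For $\theta\in A$, Axiom 1 gives $\mathbb E_{\theta^*}L_\theta^{-\beta}\le(\mathbb E_{\theta^*}L_\theta^{-1})^\beta\le e^{\kappa nd^2}$. Cauchy–Schwarz now yields the first inequality. The second follows from $\mathbb E_{\theta^*}L_\theta^\beta\le1$. ∎

### Proof of Theorem 1

Let $A=B(0,2r)$. It contains all the balls under consideration, so both claims are trivial if $\Pi(A)=0$. Otherwise, let $\mu$ be $\Pi$ conditioned on $A$.

Let $I$ consist of the $2s$ coordinates with the smallest second moments under $\mu$. Then
$$\int|x_I|^2d\mu\le\frac{2s}{p}\cdot4r^2\le\sigma^2,\qquad\text{where }\sigma=3r\sqrt{s/p}.$$

Split $I$ into $s$ pairs. Each word in $\{0,1\}^s$ selects one element of every pair, and so defines a set $S$ of size $s$. Take a maximal family of words with pairwise Hamming distance greater than $s/4$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of all words. The family therefore has size $N\ge e^{s/8}$, and in particular $N\ge2$.

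The corresponding vectors $r\mathbf 1_S/\sqrt s$ are supported in $I$ and are at least $r/\sqrt2\ge3r/5$ apart. Lemma 6 with $\delta=r/5$ shows that one of them satisfies
$$\mu\big(B(\theta^*,r/5)\big)\le\exp\Big(-\frac s8\cdot\frac{r/5}{30r\sqrt{s/p}}\Big)=e^{-\sqrt{sp}/1200}.$$
This is (2).

Since $A\subseteq B(\theta^*,3r)$, Lemma 7 bounds the expected posterior mass of this ball by
$$\exp\big(\tfrac92\kappa nr^2-\sqrt{sp}/2400\big).$$
The second claim follows with $c=1/21600$. ∎

### Proof of Theorem 2

Put $Q=p/(s\beta^2)$, so that $Q\ge(p/s)^{2\epsilon}\to\infty$. The claimed values are $2\sqrt2\,sQ^{1/2}$ and $3sQ^{1/3}$. Steps 1 to 3 prove the lower bounds and Step 4 proves the upper bounds.

For the lower bounds we may assume $\mathcal R_{\rm mean}(\Pi)\le p$. Otherwise both risks exceed $p\ge sQ$.

**Step 1: bounded bias limits the slope of the prior.** The support of $\Pi$ is closed and convex. If it is not all of $\mathbb R^p$, it lies in a half-space, and so does $m(Y)$. Some $1$-sparse vectors are arbitrarily far from that half-space, so the risk would be infinite. Hence $\Pi$ has a density $e^{-V}$ with $V$ finite and convex.

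Define
$$g(y)=-\frac1\beta\log\int e^{-\beta|x-y|^2/2-V(x)}\,dx.$$
This function is convex, because marginals of log-concave functions are log-concave (Prékopa 1973). Let $\Sigma(y)$ be the posterior covariance. Differentiation gives
$$\nabla g(y)=y-m(y),\qquad\nabla m(y)=\beta\Sigma(y)\preceq I_p,\tag{3}$$
where the inequality follows from the convexity of $g$.

For a unit vector $u$, the slope $\langle u,\nabla g(z+tu)\rangle$ increases as $t\to\infty$ to a limit $g_\infty(u)$ that does not depend on $z$ (Rockafellar 1970, Theorem 8.5). Let $b$ be the supremum of $g_\infty(u)$ over unit vectors $u\in\Theta_s$. It is nonnegative, since $g_\infty(u)+g_\infty(-u)\ge0$. By (3) and monotone convergence,
$$\langle u,\ tu-\mathbb E_{tu}m(Y)\rangle=\mathbb E\langle u,\nabla g(Z+tu)\rangle\longrightarrow g_\infty(u).$$
Therefore
$$\sup_{\theta^*\in\Theta_s}|\mathbb E_{\theta^*}m(Y)-\theta^*|\ge b,\tag{4}$$
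and in particular $b$ is finite.

Let $\zeta$ be a subgradient of $V$ at any point. Then $V(x)\ge\langle\zeta,x\rangle-\text{const}$. Evaluating the Gaussian integral gives $g(y)\ge\langle\zeta,y\rangle/\beta-\text{const}$. Hence $\langle\zeta,u\rangle\le\beta b$ for every unit vector $u\in\Theta_s$.

Set $\lambda=\max\{b/\sqrt s,\;Q^{1/10}\}$. The $s$ largest values of $|\zeta_j|$ then have Euclidean norm at most $\beta\lambda\sqrt s$. Their sum is at most $\beta\lambda s$, and all remaining values are at most $\beta\lambda$. Thus
$$\sum_j\big(|\zeta_j|-\beta\lambda\big)_+\le\beta\lambda s.\tag{5}$$

**Step 2: a limited slope forces the posterior to spread.** Fix $\tau>0$ and let
$$c_\tau=\int_0^\infty e^{-v}\min\{v^2,\tau^2\}\,dv,$$
which tends to $2$ as $\tau\to\infty$. Define an odd function $\varphi$ by
$$\varphi(t)=\int_0^\infty e^{-v}\min\{(t+v)^2,\tau^2\}\,dv-c_\tau\qquad(t\ge0).$$
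It vanishes at $0$, is nonnegative on $[0,\infty)$, is continuously differentiable, and satisfies
$$|\varphi|\le\tau^2,\qquad\varphi'(t)-|\varphi(t)|=c_\tau-\min\{t^2,\tau^2\}\ge c_\tau-t^2.\tag{6}$$

Fix $\theta^*\in\Theta_s$. Draw $Y$, then draw $X$ from the posterior, and put $T_j=\beta\lambda(X_j-m_j(Y))$. By (5), $V$ is Lipschitz, so we may integrate by parts in $X_j$ given $Y$:
$$\begin{aligned}\beta\lambda\,\mathbb E\varphi'(T_j)&=\mathbb E\big[\varphi(T_j)\big(\partial_jV(X)+\beta(X_j-Y_j)\big)\big]\\&\le\beta\lambda\,\mathbb E|\varphi(T_j)|+\tau^2\,\mathbb E\big[(|\partial_jV(X)|-\beta\lambda)_++\beta|X_j-Y_j|\big].\end{aligned}$$
Let $W=\mathbb E\operatorname{tr}\Sigma(Y)$. Summing over $j$ and using (5) and (6) gives
$$pc_\tau-\beta^2\lambda^2W\le\tau^2\big(s+\mathbb E\|X-Y\|_1/\lambda\big).$$

By (3) we have $W\le p$, and the assumption on the risk gives $\mathbb E|m(Y)-Y|^2\le4p$. Hence $\mathbb E|X-Y|^2\le5p$ and $\mathbb E\|X-Y\|_1\le3p$. It follows that
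$$W\ge\frac{sQ}{\lambda^2}\Big(c_\tau-\tau^2\big(s/p+3Q^{-1/10}\big)\Big).$$
Letting $\tau$ grow slowly, we obtain $W\ge(2-o(1))\,sQ/\lambda^2$, uniformly in $\Pi$ and $\theta^*$.

**Step 3: combining bias and spread.** Gaussian integration by parts and (3) give $\mathbb E\langle Z,m(Y)-\mathbb Em(Y)\rangle=\beta W$. By Cauchy–Schwarz,
$$\mathbb E|m(Y)-\mathbb Em(Y)|^2\ge\beta^2W^2/p\ge(4-o(1))\,sQ/\lambda^4.$$
This bound and the bound on $W$ hold at every $\theta^*\in\Theta_s$. The bias–variance decomposition and (4) therefore give
$$\mathcal R_{\rm draw}\ge b^2+(2-o(1))\frac{sQ}{\lambda^2},\qquad\mathcal R_{\rm mean}\ge b^2+(4-o(1))\frac{sQ}{\lambda^4}.$$

If $\lambda=Q^{1/10}$, the right sides are at least of order $sQ^{4/5}$ and $sQ^{3/5}$, which exceed the claimed values. Otherwise $b^2=s\lambda^2$, and the inequality of arithmetic and geometric means gives
$$\lambda^2+2Q/\lambda^2\ge2\sqrt{2Q},\qquad\lambda^2+4Q/\lambda^4\ge3Q^{1/3}.$$
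This proves both lower bounds.

**Step 4: the Laplace prior.** Take independent coordinates with density proportional to $e^{-\beta\lambda|x|}$, where now $\lambda\ge Q^{1/6}$ is a tuning parameter. We analyze one coordinate at a time.

Integration by parts gives $|m(y)-y|\le\lambda$, and (3) bounds the posterior variance by $1$. A nonzero coordinate therefore contributes at most $(\lambda+1)^2+1$ to either risk.

For a zero coordinate, the posterior density of $t=\beta\lambda x$ is proportional to
$$\exp\big(-|t|+ty/\lambda-t^2/(2\beta\lambda^2)\big).$$
By dominated convergence, its second moment tends to $2$ uniformly over $|y|\le\sqrt\lambda$. On this range the posterior second moment of $x$ is thus $(2+o(1))/(\beta\lambda)^2$. Since $m(0)=0$, (3) also gives $|m(y)|\le(2+o(1))|y|/(\beta\lambda^2)$ there.

For every $y$, (3) bounds the posterior second moment by $1+y^2$. The range $|y|>\sqrt\lambda$ therefore contributes $O(e^{-\lambda/4})$ to either risk. This is $o(\beta^{-2}\lambda^{-4})$, because $\beta$ is at most a fixed power of $\lambda$.

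Summing over the coordinates,
$$\mathcal R_{\rm draw}\le(1+o(1))\,s\big(\lambda^2+2Q/\lambda^2\big),\qquad\mathcal R_{\rm mean}\le(1+o(1))\,s\big(\lambda^2+4Q/\lambda^4\big).$$
The choices $\lambda=(2Q)^{1/4}$ and $\lambda=(8Q)^{1/6}$, respectively, complete the proof. ∎

### Proof of Proposition 3

For a permutation-invariant log-concave prior, the left side of (2) does not depend on $S$. Hence (2) holds with $S=[s]$ for every component. Both sides of (2) are linear in the prior, so it holds for the mixture. The rest of the proof of Theorem 1 uses only (2) and Lemma 7, which does not require log-concavity. ∎

### Proof of Theorem 4

Choose $a\in(0,1)$ with $(1+a)/(1-a)=1+\eta$, and set
$$w=\Big\lceil\big(16e^2M^{1/s}\big)^{1/(1-a)}\Big\rceil,\qquad\delta=\frac{\sqrt{2a}}3,\qquad\sigma^2=\frac{8ws\log w}{p},\qquad t=\frac{s\delta}{10\sigma}.$$
Since $\log w\le w^a/a$, we have $w\log w\le C_\eta M^{(1+\eta)/s}$. Hence $t\ge c_\eta t_M$, where $C_\eta,c_\eta>0$ depend only on $\eta$.

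The hypothesis on $t_M$ gives $p/s\ge K^2M^{(1+\eta)/s}$. For large $K$ this implies
$$2ws\le p,\qquad\log M\le s\log(p/s)\le t/8.\tag{7}$$

Fix one component. If it gives no mass to $B(0,2r)$, neither does its posterior, and we may discard it. Otherwise, condition it on $B(0,2r)$ and rescale by $1/r$. This gives a log-concave probability measure $\mu$ on $B(0,2)$.

Write $v_S=\mathbf 1_S/\sqrt s$. Call a set $S$ of size $s$ *heavy* if $\mu(B(v_S,\delta))>e^{-t}$. We will show that a uniformly random $S$ is heavy with probability at most $1/(2M)$.

**Step 1: coordinates with large second moment.** Let $\sigma_j^2=\int x_j^2\,d\mu$, so that $\sum_j\sigma_j^2\le4$. The set $H=\{j:\sigma_j^2>4w/p\}$ has at most $p/w$ elements. Hence, for $0\le k\le s$,
$$\mathbb P\big(|S\setminus H|=k\big)\le\binom sk w^{-(s-k)}.\tag{8}$$

Given its size $k$, the set $T=S\setminus H$ is a uniform $k$-subset of $H^c$. We may generate it by drawing a uniform subset $J\subseteq H^c$ of size $ws$, and then a uniform $k$-subset of $J$. This is possible because $|H^c|\ge p/2\ge ws$.

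**Step 2: the set $J$ usually has small second moment.** For $j\in H^c$, the numbers $\xi_j=p\sigma_j^2/(4w)$ lie in $[0,1]$ and have average at most $2/w$. Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding 1963, Theorem 4). Therefore
$$\mathbb E\exp\Big(\sum_{j\in J}\xi_j\Big)\le\big(1+2(e-1)/w\big)^{ws}\le e^{4s}.$$
Call $J$ *good* if $\sum_{j\in J}\sigma_j^2\le\sigma^2$, that is, if $\sum_{j\in J}\xi_j\le2s\log w$. Since $w\ge e^4$, Markov's inequality gives
$$\mathbb P(J\text{ is not good})\le e^{4s}w^{-2s}\le w^{-s}\le\frac1{4M}.\tag{9}$$

**Step 3: a good $J$ contains few traces of heavy sets.** Fix $k$ and a good $J$. Let $\mathcal T$ be the family of $k$-subsets of $J$ that equal $S\setminus H$ for some heavy $S$. Take a maximal subfamily whose distinct members satisfy $|T\setminus T'|>as$, and choose a heavy set for each member.

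Any two of the chosen sets satisfy
$$|(v_S-v_{S'})_J|^2=2|T\setminus T'|/s>2a=9\delta^2.$$
If there were at least $e^s$ of them, Lemma 6 with $I=J$ would show that one is not heavy. So the subfamily has fewer than $e^s$ members.

By maximality, every $T'\in\mathcal T$ satisfies $|T'\setminus T|\le as$ for some member $T$ of the subfamily. Given $T$, there are at most $2^s$ choices for $T'\cap T$. The number of choices for $T'\setminus T$ is at most
$$\sum_{i\le as}\binom{ws}{i}\le(ew/a)^{as}\le e^sw^{as}.$$
Thus $|\mathcal T|\le(2e^2)^sw^{as}$. Since $\binom{ws}{k}\ge w^k$, a uniform $k$-subset of $J$ lies in $\mathcal T$ with probability at most $(2e^2)^sw^{as-k}$.

**Step 4: conclusion.** Combining Step 3 with (8) and (9),
$$\mathbb P(S\text{ is heavy})\le\frac1{4M}+\sum_{k=0}^s\binom skw^{k-s}(2e^2)^sw^{as-k}=\frac1{4M}+(4e^2)^sw^{-(1-a)s}\le\frac1{2M}.$$
By a union bound, some $S$ is heavy for none of the components. Put $\theta^*=rv_S$.

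Apply Lemma 7 to each component, with $A=B(0,2r)$ and $d=3r$. Together with (7), this gives
$$\mathbb E_{\theta^*}\max_h\Pi^h_\beta\big(B(\theta^*,\delta r)\mid\mathcal D\big)\le M\exp\big(\tfrac92\kappa nr^2-t/2\big)\le\exp\big(\tfrac92ct_M-\tfrac38t\big).$$
The theorem follows with $c=\min\{\delta,\;c_\eta/16\}$. ∎

### Proof of Theorem 5

**The prior.** Let $G=\max\{s,\lfloor sM^{1/s}/e\rfloor\}$. Then $G\le p$, $\binom Gs\le M$, and $G\ge sM^{1/s}/(2e)$. Partition $[p]$ into $G$ groups of size at most $\lceil p/G\rceil$, and let the sets $I_h$ be all the unions of $s$ groups. Every support of size at most $s$ lies in some $I_h$, and
$$|I_h|\le q:=s\lceil p/G\rceil\le4e\,pM^{-1/s}.$$
In particular, $\sqrt{sq}\le4u_M$.

Put $\lambda^2=n\sqrt{q/s}$. Under $\Lambda_h$, let the coordinates in $I_h$ be independent with density $\frac\lambda2e^{-\lambda|x|}$, and let the others be zero. Let $\nu$ be the restriction of $\sum_h\Lambda_h$ to $B(0,2R)$, and let $\Pi$ be its normalization. This is a mixture of at most $M$ log-concave priors. The normalizing constant cancels in Lemma 7, so we work with $\nu$.

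Fix $\theta^*\in\Theta_s\cap B(0,R)$, and put
$$F=\{\theta:|\theta-\theta^*|^2>Ku_M/n\},\qquad d^2=4q/\lambda^2=4\sqrt{sq}/n\le16u_M/n.$$
If $d>R$ and $K\ge144$, then $F$ does not meet $B(0,2R)$ and there is nothing to prove. So assume $d\le R$.

**Mass near the truth.** Choose $h$ so that $I_h$ contains the support of $\theta^*$. The second moment of $\Lambda_h$ is at most $2q/\lambda^2=d^2/2$. The triangle inequality for $\|\cdot\|_1$ and Markov's inequality give
$$\nu\big(B(\theta^*,d)\big)\ge e^{-\lambda\|\theta^*\|_1}\Lambda_h\big(B(0,d)\big)\ge\tfrac12e^{-\lambda\|\theta^*\|_1}.\tag{10}$$

**Mass far from the truth.** By Axiom 2,
$$\int_F\mathbb E_{\theta^*}\big[L_\theta^{1/2}\big]\,d\nu\le e^{-\kappa'Ku_M/2}\sum_h\ \prod_{j:\theta_j^*\ne0}\int e^{-\kappa'n(\theta_j-\theta_j^*)^2/2}\,d\Lambda_h.$$
Put $z=\lambda^2/(\kappa'n)$. If $j\in I_h$, the inequality $|\theta_j|\ge|\theta_j^*|-|\theta_j-\theta_j^*|$ bounds the $j$th factor by
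$$e^{-\lambda|\theta_j^*|}\,\lambda\int_{\mathbb R}e^{\lambda v-\kappa'nv^2/2}\,dv=e^{-\lambda|\theta_j^*|}\sqrt{2\pi z}\,e^{z/2}\le e^{-\lambda|\theta_j^*|+4z}.$$
If $j\notin I_h$, the factor is $e^{-\kappa'n(\theta_j^*)^2/2}\le e^{-\lambda|\theta_j^*|+z/2}$. Since $sz=\sqrt{sq}/\kappa'\le4u_M/\kappa'$, we obtain
$$\int_F\mathbb E_{\theta^*}\big[L_\theta^{1/2}\big]\,d\nu\le M\exp\Big(-\lambda\|\theta^*\|_1+\frac{16u_M}{\kappa'}-\frac{\kappa'Ku_M}2\Big).\tag{11}$$

Insert (10) and (11) into Lemma 7 with $A=B(\theta^*,d)$. The factors $e^{-\lambda\|\theta^*\|_1}$ cancel, leaving
$$\big(\mathbb E_{\theta^*}\Pi_{1/2}(F\mid\mathcal D)\big)^2\le2M\exp\Big(\big(16\kappa+16/\kappa'-\kappa'K/2\big)u_M\Big).$$
Since $u_M\ge\max\{\log M,\log2\}$, we have $2M\le e^{2u_M}$. The right side is therefore at most $e^{-2u_M}$ once $K$ is large enough in terms of $\kappa$ and $\kappa'$. ∎
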